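\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ve}{\varepsilon}
\newcommand{\hf}{\hfill$\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}\Large\bf A Short Proof of the Linear Programming Estimates for Ces\`aro and Abel Limits of Optimal Values\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.} We consider a Lipschitz control system that is viable on a compact set. Gaitsgory and Shvartsman proved, under additional assumptions, that the upper Ces\`aro and Abel limits of its optimal values do not exceed the value of an infinite dimensional linear programming (IDLP) problem. We prove both estimates by one short argument, which uses a dynamic programming step, a convolution and Gronwall's inequality. We keep their assumption that a small enlargement of the constraint set has an asymptotically negligible effect on the optimal value and, in the Abel case, their assumption that the enlarged set is viable. Their assumptions on Lipschitz continuity of the value functions and on convergence of occupational measures are not needed.

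\section{Introduction}

This paper gives a short, self-contained proof of the main theorem of Gaitsgory and Shvartsman \cite[Theorem 3.3]{GS}. Under assumptions recalled in Section 3, that theorem bounds the upper Ces\`aro and Abel limits of the optimal values of a state constrained control problem by the value of an IDLP problem. Our proof treats the two limits together and uses three of the seven assumptions of \cite{GS}.

Linear programs for long run average problems whose value depends on the initial state are classical for finite Markov decision processes \cite{HK}. For controlled ODEs, the program studied here was introduced by Borkar and Gaitsgory \cite{BG}. They proved the upper estimate when the constraint set is invariant and the values converge uniformly near it to a Lipschitz function. Discrete time systems were treated in \cite{BGS} and \cite{AGG}, and unbounded state constraints in \cite{S}. No continuity of the value functions is assumed in \cite{AGG}. In discrete time, however, the constraints of the program extend to bounded Borel test functions, whereas in continuous time they contain a gradient.

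We work with the system
\begin{equation}\label{system}
y'(t)=f(y(t),u(t)),\qquad u(t)\in U,\qquad t\ge 0,
\end{equation}
and a continuous running cost $k:\R^m\times U\to\R$. Here $U$ is a compact metric space, and $f:\R^m\times U\to\R^m$ is continuous, with $|f(y,u)-f(z,u)|\le L|y-z|$ for all $y,z,u$. Controls are measurable, and $y(t)=y(t,y_0,u)$ is the solution starting at $y_0$. Given a non-empty compact set $Y\subset\R^m$, let $\U_T(y_0)$ and $\U(y_0)$ consist of the controls that keep this solution in $Y$ on $[0,T]$ and on $[0,\infty)$, respectively. As in \cite{GS}, the set $Y$ is always assumed to be {\em viable}: $\U(y_0)\ne\emptyset$ for every $y_0\in Y$. The optimal values are
\begin{align}
V_T(y_0)&:=\inf_{u\in\U_T(y_0)}\frac1T\int_0^T k(y(t),u(t))\,dt,\label{Cesaro}\\
h_\lambda(y_0)&:=\inf_{u\in\U(y_0)}\lambda\int_0^\infty e^{-\lambda t}k(y(t),u(t))\,dt.\label{Abel}
\end{align}
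Their limits as $T\to\infty$ and $\lambda\downarrow0$ are the Ces\`aro and Abel limits.

Following \cite{BG,BGS,GS}, we look for a smooth pair $(\psi,\eta)$ that is almost feasible in the dual program. In \cite{GS}, $\psi$ is obtained from a Lipschitz value function by means of Rademacher's theorem, Clarke gradients and an approximation theorem from \cite{CR}. The existence of $\eta$ is deduced from a strong duality theorem of \cite{GQ} and from averaging inequalities of \cite{BQR}, which rely on convergence of occupational measures. A pair of perturbed programs is then analyzed.

We replace these steps by an explicit construction that rests on two observations. First, if the cost is minimized over approximate trajectories, then the dynamic programming inequality survives convolution with no error, and the value function need only be measurable. Second, $\eta$ can also be taken to be a smoothed value function: if $\psi$ corresponds to the time weight $p(t)$, then $\eta$ corresponds to the weight $\int_t^\infty p(s)\,ds$.

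The first observation is a form of Krylov's method of shaking the coefficients \cite{K} (see also \cite{BJ}), which was applied to linear programming formulations of control problems in \cite{BGQ}. In the Abel case, the second amounts to taking the unnormalized discounted value for $\eta$, as is done in \cite[Proposition 3.3]{CGMQ}. The treatment of Ces\`aro and Abel means as instances of a general weight appears, for example, in \cite{LQR}. No result of these papers is used in the proofs below.

Section 2 recalls the IDLP problem and its dual. Section 3 contains the estimates and their proofs. Section 4 gives two examples concerning the assumptions.

\section{IDLP Problems}

Gradients are row vectors, $C^1$ stands for $C^1(\R^m)$, and integrals with respect to $\gamma$ and $\xi$ are taken over $Y\times U$. For $y_0\in Y$, let $\Omega(y_0)$ be the set of pairs $(\gamma,\xi)$, with $\gamma$ a probability measure and $\xi$ a finite non-negative measure on $Y\times U$, such that for all $\phi\in C^1$
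\begin{gather}
\int\nabla\phi(y)f(y,u)\,d\gamma=0,\label{c1}\\
\phi(y_0)=\int\phi(y)\,d\gamma-\int\nabla\phi(y)f(y,u)\,d\xi.\label{c2}
\end{gather}
The IDLP problem of \cite{BG,GS} is
$$
k^*(y_0):=\inf_{(\gamma,\xi)\in\Omega(y_0)}\int k\,d\gamma\qquad(\inf\emptyset:=+\infty).
$$
The value $d^*(y_0)$ of its dual is the supremum of the numbers $\mu$ for which some $\psi,\eta\in C^1$ satisfy, on $Y\times U$,
\begin{equation}\label{dual}
k(y,u)+\psi(y_0)-\psi(y)+\nabla\eta(y)f(y,u)\ge\mu,\qquad \nabla\psi(y)f(y,u)\ge0.
\end{equation}

Adding a constant to $k$ adds the same constant to every optimal value in the statements below. We therefore assume from now on, without loss of generality, that
\begin{equation}\label{pos}
k\ge0\quad\hbox{on }Y\times U.
\end{equation}

\section{Estimates for the Ces\`aro and Abel Limits}

For completeness we begin with the estimate from below. Its statement and argument are those of \cite[Proposition 3.1]{GS}, and it is not used in the proof of the main theorem.

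\begin{proposition}\label{lower}
For every $y_0\in Y$,
$$
\liminf_{T\to\infty}V_T(y_0)\ge d^*(y_0),\qquad \liminf_{\lambda\downarrow0}h_\lambda(y_0)\ge d^*(y_0).
$$
\end{proposition}

{\bf Proof.} Let \eqref{dual} hold, and put $C:=2\max_Y|\eta|$. Along an admissible trajectory $\psi(y(t))\ge\psi(y_0)$, and so $k(y(t),u(t))\ge\mu-\frac{d}{dt}\eta(y(t))$ almost everywhere. Integration (by parts, in the discounted case) gives $V_T(y_0)\ge\mu-C/T$ and $h_\lambda(y_0)\ge\mu-C\lambda$. Pass to the limit and take the supremum over $\mu$. \hf

We turn to the estimate from above. For $\delta>0$, let $Y^\delta:=\{x:\operatorname{dist}(x,Y)\le\delta\}$. Define $V_T^\delta$ and $h_\lambda^\delta$ by \eqref{Cesaro} and \eqref{Abel}, with the constraint set $Y^\delta$ in place of $Y$. We use the following assumptions of \cite{GS}, with their original labels.

(A1) There is $\delta_0>0$ such that $Y^\delta$ is viable for all $\delta\in(0,\delta_0)$.

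(A4) For each $y_0\in Y$, \ $V_T(y_0)-V_T^\delta(y_0)\to0$ as $T\to\infty$, $\delta\downarrow0$.

(A6) For each $y_0\in Y$, \ $h_\lambda(y_0)-h_\lambda^\delta(y_0)\to0$ as $\lambda\downarrow0$, $\delta\downarrow0$.

\begin{remark}
{\rm In \cite{GS}, estimate \eqref{ubV} below is proved under (A1), (A2), (A4), (A5), and estimate \eqref{ubh} under (A1), (A3), (A6), (A7). Assumptions (A2) and (A3) require $V_T^\delta$ and $h_\lambda^\delta$ to be Lipschitz on $Y^\delta$. Assumptions (A5) and (A7) require the convex hulls of the sets of occupational and discounted occupational measures to converge to the set of probability measures satisfying \eqref{c1}. Thus the next theorem contains \cite[Theorem 3.3]{GS}.}
\end{remark}

\begin{theorem}\label{main}
{\rm (a)} If {\rm (A4)} holds, then
\begin{equation}\label{ubV}
\limsup_{T\to\infty}V_T(y_0)\le k^*(y_0)\qquad\hbox{for all }y_0\in Y.
\end{equation}
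{\rm (b)} If {\rm (A1)} and {\rm (A6)} hold, then
\begin{equation}\label{ubh}
\limsup_{\lambda\downarrow0}h_\lambda(y_0)\le k^*(y_0)\qquad\hbox{for all }y_0\in Y.
\end{equation}
\end{theorem}

The proof needs some notation and one lemma. Put
$$
p(t):=\frac1T\,1_{[0,T)}(t)\ \hbox{ in case (a)},\qquad p(t):=\lambda e^{-\lambda t}\ \hbox{ in case (b)},
$$
and let $P(t):=\int_t^\infty p(s)\,ds$. Both $p$ and $P$ are non-negative, non-increasing and integrable on $[0,\infty)$, and $P(0)=1$. Since $p$ is non-increasing,
\begin{equation}\label{weights}
p(t+\tau)\le p(t),\qquad P(t+\tau)+\tau p(t+\tau)\le P(t)\qquad(t,\tau\ge0).
\end{equation}

Given $\ve>0$ and $x\in\R^m$, call a measurable map $\pi=(z(\cdot),u(\cdot)):[0,\infty)\to Y\times U$ an {\em $\ve$-process from $x$} if
\begin{equation}\label{process}
\sup_{t\ge0}\Big|z(t)-x-\int_0^t f(z(s),u(s))\,ds\Big|<2\ve.
\end{equation}
Note that $z(\cdot)$ stays in $Y$ but may jump. For $q\in\{p,P\}$, set
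$$
J_q(\pi):=\int_0^\infty q(t)k(\pi(t))\,dt,\qquad
v_q(x):=\inf\{J_q(\pi):\ \pi\hbox{ is an $\ve$-process from }x\}.
$$

\begin{lemma}\label{pair}
For every $\ve>0$ there are $\psi,\eta\in C^1$ such that, for all $(y,u)\in Y\times U$,
\begin{align}
-\nabla\psi(y)f(y,u)&\le p(0)k(y,u),\label{i1}\\
\psi(y)&\le k(y,u)+\nabla\eta(y)f(y,u),\label{i2}\\
\inf_{|x-y|\le\ve}v_p(x)&\le\psi(y).\label{i3}
\end{align}
\end{lemma}

{\bf Proof.} By viability, an admissible process starts at each $y\in Y$, and it is an $\ve$-process from every $x$ with $|x-y|<2\ve$. Hence $v_p$ and $v_P$ are bounded on $E:=\{x:\operatorname{dist}(x,Y)<2\ve\}$. For fixed $\pi$, the points $x$ satisfying \eqref{process} form an open set. So the sets $\{v_q<c\}$ are open, and $v_q$ is Borel. Take a smooth probability density $\rho$ supported in $\{|x|\le\ve\}$, and define the smooth functions
$$
\psi(y):=\int_E\rho(y-x)v_p(x)\,dx,\qquad \eta(y):=\int_E\rho(y-x)v_P(x)\,dx .
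$$
Then \eqref{i3} is clear.

Fix $(y,u)\in Y\times U$, write $b:=f(y,u)$, and take $\tau>0$ with $\tau|b|<\ve$. Let $|x-y|\le\ve$, so that $x$ and $x+\tau b$ lie in $E$. Given an $\ve$-process $\pi'$ from $x+\tau b$, put
$$
\pi(t):=(y,u)\ \hbox{ for }t<\tau,\qquad \pi(t):=\pi'(t-\tau)\ \hbox{ for }t\ge\tau.
$$
This is an $\ve$-process from $x$. Indeed, for $t<\tau$ the norm in \eqref{process} is $|y-x-tb|\le\ve+\tau|b|<2\ve$, and for $t\ge\tau$ it equals the corresponding norm for $\pi'$ and $x+\tau b$ at time $t-\tau$. By \eqref{pos} and \eqref{weights},
\begin{align*}
v_p(x)&\le J_p(\pi)\le\tau p(0)k(y,u)+J_p(\pi'),\\
v_P(x)+\tau v_p(x)&\le J_P(\pi)+\tau J_p(\pi)\le\tau(1+\tau p(0))k(y,u)+J_P(\pi').
\end{align*}
Taking the infimum over $\pi'$ in each line replaces the last terms by $v_p(x+\tau b)$ and $v_P(x+\tau b)$. Now multiply by $\rho(y-x)$ and integrate in $x$. Since $b$ does not depend on $x$, we obtain
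\begin{align*}
\psi(y)&\le\tau p(0)k(y,u)+\psi(y+\tau b),\\
\eta(y)+\tau\psi(y)&\le\tau(1+\tau p(0))k(y,u)+\eta(y+\tau b).
\end{align*}
Forming difference quotients and letting $\tau\downarrow0$ gives \eqref{i1} and \eqref{i2}. \hf

{\bf Proof of Theorem \ref{main}.} There is nothing to prove if $\Omega(y_0)$ is empty. Take $(\gamma,\xi)\in\Omega(y_0)$ and $\ve>0$, and let $\psi,\eta$ be given by the lemma. By \eqref{i2} and \eqref{c1}, $\int\psi\,d\gamma\le\int k\,d\gamma$. Hence, by \eqref{c2} and \eqref{i1},
$$
\psi(y_0)\le\int k\,d\gamma+p(0)\int k\,d\xi=:c,
$$
where $c$ does not depend on $\ve$. By \eqref{i3}, there is an $\ve$-process $\pi=(z(\cdot),u(\cdot))$ from a point $x$ with $|x-y_0|\le\ve$ such that $J_p(\pi)\le c+\ve$.

Let $y(t):=y(t,y_0,u)$ be the solution of \eqref{system} with the same control. From \eqref{process},
$$
|y(t)-z(t)|\le3\ve+L\int_0^t|y(s)-z(s)|\,ds,
$$
and Gronwall's inequality gives $|y(t)-z(t)|\le3\ve e^{Lt}$. Fix $S,\delta>0$, and let $\omega$ be the modulus of continuity of $k$ on $Y^\delta\times U$. Whenever $3\ve e^{LS}\le\delta$, the trajectory $y(\cdot)$ stays in $Y^\delta$ on $[0,S]$ and, in view of \eqref{pos},
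$$
\int_0^S p(t)k(y(t),u(t))\,dt\le c+\ve+\omega(3\ve e^{LS}).
$$

In case (a), take $S=T$ and let $\ve\downarrow0$. This gives
\begin{equation}\label{finV}
V_T^\delta(y_0)\le\int k\,d\gamma+\frac1T\int k\,d\xi\qquad(T>0,\ \delta>0).
\end{equation}
In case (b), for $\delta<\delta_0$, use (A1) to redefine the control after time $S$ so that the trajectory remains in $Y^\delta$. The cost incurred after $S$ is at most $e^{-\lambda S}\max_{Y^\delta\times U}k$. Letting $\ve\downarrow0$ and then $S\to\infty$ gives
\begin{equation}\label{finh}
h_\lambda^\delta(y_0)\le\int k\,d\gamma+\lambda\int k\,d\xi\qquad(\lambda>0,\ 0<\delta<\delta_0).
\end{equation}

Finally, let $\delta=1/T\to0$ in \eqref{finV} and $\delta=\lambda\to0$ in \eqref{finh}. By (A4) and (A6), respectively, the upper limits in \eqref{ubV} and \eqref{ubh} are at most $\int k\,d\gamma$. Taking the infimum over $\Omega(y_0)$ completes the proof. \hf

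Together with Proposition \ref{lower}, the theorem gives the following.

\begin{corollary}
Let $y_0\in Y$ and $d^*(y_0)=k^*(y_0)$. Under {\rm (A4)}, $\lim_{T\to\infty}V_T(y_0)=k^*(y_0)$. Under {\rm (A1)} and {\rm (A6)}, $\lim_{\lambda\downarrow0}h_\lambda(y_0)=k^*(y_0)$.
\end{corollary}

\section{Examples}

The first example satisfies the assumptions of Theorem \ref{main}, but not the Lipschitz assumption (A3) of \cite{GS}. Let
$$
Y=U=[0,1],\qquad f(y,u)=u\max\{y(1-y),0\},\qquad k(y,u)=\max\{1-2y,0\}.
$$
The control $u=0$ gives viability and (A1). No trajectory leaves $Y$, so $V_T^\delta=V_T$ and $h_\lambda^\delta=h_\lambda$ on $Y$, and (A4), (A6) hold. For $y_0\in(0,1/2)$ the control $u=1$ is optimal, and its trajectory $y(\cdot)$ reaches $1/2$ at time $t_0=\ln((1-y_0)/y_0)$. Therefore
$$
h_\lambda(y_0)\le1-e^{-\lambda t_0}\le1-y_0^\lambda,\qquad\hbox{while}\quad h_\lambda(0)=1,
$$
and $h_\lambda^\delta$ is not Lipschitz for $\lambda<1$. Let $\gamma$ be the unit mass at $(1/2,0)$, and define $\xi$ by $\int g\,d\xi=\int_0^{t_0}g(y(t),1)\,dt$ for continuous $g$. Then $(\gamma,\xi)\in\Omega(y_0)$, so $k^*(y_0)=0$ and both limits are zero. For this pair, \eqref{finV} is an equality for all $T\ge t_0$.

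The second example, of the usual chattering type, shows that (A4) and (A6) cannot be deleted from Theorem \ref{main}. Let
$$
Y=[-1,1]\times[-1,0],\qquad U=\{-1,0,1\},\qquad y_0=(0,0),
$$
$$
y_1'=u,\qquad y_2'=|uy_1|,\qquad k(y,u)=1-|u|.
$$
Again $u=0$ gives viability and (A1). Along an admissible trajectory from $y_0$, the constraint $y_2\le0$ forces $uy_1=0$ almost everywhere. Hence $(y_1^2)'=0$, so $y_1\equiv0$ and $u=0$ almost everywhere. Thus $V_T(y_0)=h_\lambda(y_0)=1$ for all $T$ and $\lambda$. On the other hand, if $\gamma$ gives mass $1/2$ to each of the points $(y_0,1)$ and $(y_0,-1)$, then $(\gamma,0)\in\Omega(y_0)$, and so $k^*(y_0)=0$.

\end{document}
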